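# Particle filters with approximate kernels: a short proof of the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Summary**

Del Moral and Jacod proved a central limit theorem, at a fixed time horizon, for particle filters whose kernels and weights depend on the number $n$ of particles. The rate $\delta_n$ may be slower than $\sqrt n$, and the limit may be biased. We derive this theorem from one elementary inequality for the characteristic function of an uncentered sum. At scale $1$ the inequality gives consistency, and at scale $\delta_n$ it gives the Gaussian limit with its mean and covariance.

We assume that the weights are $o(n/\delta_n)$, that the first two weighted moments of the kernels converge in a dominated way on an algebra of test functions, and that the bias has a first order expansion on a stable subspace. These conditions follow from the original ones, once a misprinted bound is read as the original proof uses it. An example shows that some correction of that bound is necessary.

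**Keywords:** Particle filters, central limit theorem, characteristic functions, asymptotic bias

**A.M.S. Classification:** 60F05, 60G35, 65C35

## 1 Introduction

In [6], Del Moral, Jacod and Protter approximated the filter $\pi_k$ of a partially observed diffusion by a measure $\Psi^n_k$ carried by $n$ weighted particles. Their algorithm may involve an Euler scheme or a smoothing kernel, and both are refined as $n$ grows. The main theorem of Del Moral and Jacod [5, Theorem 4.1] covers all such situations. Under moment and bias conditions on the approximate kernels, it states that the errors

$$U^n_kf=\delta_n(\Psi^n_kf-\pi_kf),\qquad 1\le k\le N,$$

are jointly asymptotically Gaussian, with an explicit mean and covariance. The proof in [5] uses a functional limit theorem for martingale arrays, an induction which alternates that theorem with $\delta_n$-tightness, and a linearization of the ratio defining $\Psi^n_k$.

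The purpose of this note is to give a short proof, for the same possibly unbounded test functions and with the same conclusion. Let $W^n_kg$ be the weighted average of $g$ at step $k$, before the weights are normalized. We show that, given the previous steps, its characteristic function at the point $\lambda$ is close to

$$\exp\Big(\Psi^n_{k-1}\Big(i\lambda H^n_kg-\frac{\lambda^2}{2\delta_n^2}V^n_k(g^2)\Big)\Big),\tag{1.1}$$

where $H^n_k$ and $V^n_k$ are deterministic kernels. The exponent is *linear* in the previous particle measure. With $\lambda=1$, this formula carries consistency from step $k-1$ to step $k$. With $\lambda=\delta_n$, it does the same for the central limit theorem: the first term contains the inherited error and the new bias, and the second is the new variance.

For kernels which do not depend on $n$, the theorem goes back to Del Moral and Guionnet [4] and Del Moral and Miclo [7]. Later proofs are due to Del Moral [3, Chapter 9], Chopin [2], Künsch [10], and Douc and Moulines [8]. These later proofs isolate a conditionally centered sampling error at each step and prove a limit theorem for it. They identify its variance through a law of large numbers obtained separately.

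The argument closest to ours is that of Beskos, Jasra, Kantas and Thiery [1, Theorems 4.1–4.3], for adaptive kernels and bounded functions. They prove a law of large numbers by a variance bound. They then treat the unnormalized particle measures by induction, expanding the characteristic function of the centered sampling error, and finally they normalize.

We borrow the induction on characteristic functions from these works, and the truncation of the bias (Step 1 in Section 4) from [5]. Comparing an $n$th power with an exponential is classical, see [9]. The simplification comes from making this comparison *without centering*. There is then no sampling error to isolate, no conditional variance to identify, no unnormalized flow to propagate, and no second estimate for the law of large numbers. The only limit theorems we quote are Lévy's continuity theorem, the Cramér–Wold device, Slutsky's lemma and dominated convergence.

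Section 2 describes the algorithm, Section 3 proves (1.1) and consistency, and Section 4 proves the theorem. Section 5 compares our hypotheses with those of [5]. One bound in [5] is printed in a weaker form than the one used there, and the literal statement is false. We prove the theorem under a condition weaker than the form which is used.

## 2 The filter and its Monte-Carlo approximation

**1)** The state is a Markov chain on a measurable space $(E,\mathcal E)$, with initial law $\mu$. Together with the observation, it forms a Markov chain with transition $Q(x,dx')G(x,y;x',y')dy'$. The horizon $N$ and the observed values $y_0,\dots,y_N$ are fixed, and we put

$$H_kf(x)=\int Q(x,dx')\,G(x,y_{k-1};x',y_k)f(x').$$

The filter is given by

$$\pi_0=\mu,\qquad a_k=\pi_{k-1}H_k1,\qquad \pi_kf=\frac{\pi_{k-1}H_kf}{a_k},\tag{2.1}$$

where, as in [5], each $a_k$ is assumed to be positive. For $s\le k$ we write

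$$H_{s,k}=H_{s+1}\cdots H_k\quad(H_{k,k}=I),\qquad \beta(s,k)=a_s\cdots a_k .$$

**2)** For each $n$ and $k$ we are given a transition probability $R_{n,k}$ from $E$ into $E\times F_n$, where $F_n$ is an auxiliary measurable space. We are also given a bounded measurable weight $\psi_{n,k}\ge0$ on $E\times F_n$.

The algorithm starts from $\Psi^n_0=\mu$. Let $\mathcal G^n_{k-1}$ be the $\sigma$-field generated by the first $k-1$ steps. Given $\mathcal G^n_{k-1}$, step $k$ draws $n$ independent pairs $(X^j_k,Z^j_k)$ with law $\Psi^n_{k-1}R_{n,k}$, and sets

$$W^n_kf=\frac1n\sum_{j=1}^nf(X^j_k)\,\psi_{n,k}(X^j_k,Z^j_k),\qquad \Psi^n_kf=\frac{W^n_kf}{W^n_k1}.\tag{2.2}$$

If $W^n_k1=0$, then $\Psi^n_k$ is the Dirac mass at a fixed point $x_0$.

**3)** Let $\delta_n>0$ be the normalizing sequence. With $\|\cdot\|$ denoting the supremum norm, set

$$b_n=\frac{\delta_n}{n}\max_{k\le N}\|\psi_{n,k}\|,\qquad U^n_kf=\delta_n(\Psi^n_kf-\pi_kf).$$

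The two kernels in (1.1) are

$$\begin{aligned}H^n_kf(x)&=\int R_{n,k}(x;dx',dz)\,f(x')\,\psi_{n,k}(x',z),\\ V^n_kf(x)&=\frac{\delta_n^2}{n}\int R_{n,k}(x;dx',dz)\,f(x')\,\psi_{n,k}(x',z)^2 .\end{aligned}$$

We write $\to^P$ for convergence in probability as $n\to\infty$, and $o_P(1)$ for a sequence which tends to $0$ in that sense.

## 3 Consistency of the particle approximation

**Hypothesis (H1′):** We have $\delta_n\to\infty$ and $b_n\to0$. There are numbers $\varepsilon_n\to0$ and an algebra $\mathcal C\subset\mathbb L^1(\mu)$ of real measurable functions, containing the constants, with the following property. For $f\in\mathcal C$ and $1\le k\le N$, we have $H_kf\in\mathcal C$, and there are $H'_kf\in\mathcal C$ and a nonnegative $L_kf\in\mathcal C$ such that

$$|H^n_kf-H_kf|\le\varepsilon_nL_kf,\qquad |V^n_kf-H'_kf|\le\varepsilon_nL_kf.\tag{3.1}$$

Since $|f|\le1+f^2$, induction in (2.1) shows that $a_k<\infty$ and $\mathcal C\subset\mathbb L^1(\pi_k)$. Each $\Psi^n_k$ also integrates $\mathcal C$, because it is either $\mu$ or finitely supported. The map $H'_k$ is linear and positive, being the pointwise limit of $V^n_k$.

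**Theorem 3.1** *Under (H1′), for all $g\in\mathcal C$ and $1\le k\le N$,*

$$W^n_kg\to^P\pi_{k-1}H_kg,\qquad \Psi^n_kg\to^P\pi_kg.$$

The following lemma is the only estimate on characteristic functions that we need.

**Lemma 3.2** *Let $\eta$ be a real variable with $E|\eta|^3<\infty$, and let $w=n\,(iE\eta-\frac12E\eta^2)$. Then*

$$\big|(Ee^{i\eta})^n-e^w\big|\le\frac{|w|^2}{2n}+\frac n6E|\eta|^3 .$$

**Proof.** By Taylor's formula, $1+w/n$ is within $E|\eta|^3/6$ of $Ee^{i\eta}$. Since $\operatorname{Re}w\le0$, it is also within $|w|^2/(2n^2)$ of $e^{w/n}$. Both $Ee^{i\eta}$ and $e^{w/n}$ lie in the closed unit disc, where $|p^n-q^n|\le n|p-q|$. $\square$

Take $g\in\mathcal C$ and $0<\lambda\le\delta_n$. We apply the lemma, conditionally on $\mathcal G^n_{k-1}$, to $\eta=\frac\lambda n\,g(X^1_k)\psi_{n,k}(X^1_k,Z^1_k)$. This gives

$$w=i\lambda\,\Psi^n_{k-1}H^n_kg-\frac{\lambda^2}{2\delta_n^2}\,\Psi^n_{k-1}V^n_k(g^2).\tag{3.2}$$

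In the third moment, we bound one factor $\lambda\psi_{n,k}/n$ by $b_n$, and $|g|^3$ by $1+g^4$. We obtain the precise form of (1.1):

$$\Big|E\big(e^{i\lambda W^n_kg}\,\big|\,\mathcal G^n_{k-1}\big)-e^w\Big|\le\frac{|w|^2}{2n}+b_n\,\Psi^n_{k-1}V^n_k(1+g^4).\tag{3.3}$$

**Proof of Theorem 3.1.** Suppose that $\Psi^n_{k-1}g\to^P\pi_{k-1}g$ for all $g\in\mathcal C$, which is trivial when $k=1$. By (3.1), for all $g\in\mathcal C$,

$$\Psi^n_{k-1}H^n_kg\to^P\pi_{k-1}H_kg,\qquad \Psi^n_{k-1}V^n_kg\to^P\pi_{k-1}H'_kg.\tag{3.4}$$

Take $\lambda=1$, which is allowed for large $n$. Then $w\to^Pi\pi_{k-1}H_kg$, and the right side of (3.3) is $o_P(1)$. By bounded convergence, $E(e^{iW^n_kg})\to e^{i\pi_{k-1}H_kg}$.

Replacing $g$ by $tg$ for real $t$, we see that $W^n_kg$ converges in law, hence in probability, to the constant $\pi_{k-1}H_kg$. In particular $W^n_k1\to^Pa_k>0$, so (2.1) and (2.2) give $\Psi^n_kg\to^P\pi_kg$. $\square$

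## 4 The Central Limit Theorem

We now add the bias condition of [5], unchanged.

**Hypothesis (H2′):** (H1′) holds. There are functions $\chi_p\in\mathcal C$ with $0\le\chi_p\le1$ which increase pointwise to $1$. There is also a linear subspace $\mathcal C'\subset\mathcal C$, containing the constants and stable under each $H_k$, with the following property. For $f\in\mathcal C'$ there are $K_kf\in\mathcal C$, a nonnegative $L'_kf\in\mathcal C$, and positive numbers $\varepsilon_{n,p}(f)$ which tend to $0$ as $n\to\infty$ for each $p$, such that

$$\rho^n_kf:=\big|\delta_n(H^n_kf-H_kf)-K_kf\big|\le\begin{cases}L'_kf&\text{on }E,\\ \varepsilon_{n,p}(f)\,L'_kf&\text{on }\{\chi_p\ge\frac12\}.\end{cases}\tag{4.1}$$

In particular $K_k$ is the pointwise limit of $\delta_n(H^n_k-H_k)$ on $\mathcal C'$, so it is linear.

**Theorem 4.1** *Assume (H2′), and let $f_1,\dots,f_m\in\mathcal C'$. Then $(U^n_kf_j)_{1\le k\le N,\,1\le j\le m}$ converges in law to a Gaussian vector, possibly degenerate, with mean and covariance*

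$$M(k,j)=\sum_{s=1}^k\frac{\pi_{s-1}K_sH_{s,k}(f_j-\pi_kf_j)}{\beta(s,k)},\tag{4.2}$$

$$\Gamma(k,j;k',j')=\sum_{s=1}^{k\wedge k'}\frac{\pi_{s-1}H'_s\big\{H_{s,k}(f_j-\pi_kf_j)\cdot H_{s,k'}(f_{j'}-\pi_{k'}f_{j'})\big\}}{\beta(s,k)\,\beta(s,k')}.\tag{4.3}$$

**Proof. 1)** We first find the limit of the bias. For $f\in\mathcal C'$ and every $p$, (4.1) gives

$$\rho^n_kf\le\big(\varepsilon_{n,p}(f)+2(1-\chi_p)\big)L'_kf .$$

By Theorem 3.1, the $\Psi^n_{k-1}$-integral of the right side tends in probability to $2\pi_{k-1}((1-\chi_p)L'_kf)$. This number tends to $0$ as $p\to\infty$, by dominated convergence. Hence $\Psi^n_{k-1}\rho^n_kf\to^P0$. Since $K_kf\in\mathcal C$, it follows that

$$\delta_n\Psi^n_{k-1}(H^n_kf-H_kf)\to^P\pi_{k-1}K_kf.\tag{4.4}$$

**2)** Next we put the theorem in scalar form. Let

$$\mathcal C'_k=\{h\in\mathcal C':\pi_kh=0\},\qquad \kappa_k(f)=i\,\pi_{k-1}K_kf-\tfrac12\,\pi_{k-1}H'_k(f^2).$$

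By (2.1), $H_k$ maps $\mathcal C'_k$ into $\mathcal C'_{k-1}$. We shall prove the following property by induction on $k$.

**(P-$k$)** *Let $h_s\in\mathcal C'_s$ for $1\le s\le k$, and put $\varphi_s=\sum_{l=s}^kH_{s,l}h_l/\beta(s,l)$. Then $\sum_{s=1}^kU^n_sh_s$ converges in law to the Gaussian law with characteristic function $t\mapsto\exp\sum_{s=1}^k\kappa_s(t\varphi_s)$.*

Property (P-$N$) implies the theorem. Indeed, for real numbers $t_{k,j}$, take $h_k=\sum_jt_{k,j}(f_j-\pi_kf_j)$. Then $\sum_kU^n_kh_k=\sum_{k,j}t_{k,j}U^n_kf_j$. By linearity of $K_s$ and $H'_s$, the limiting mean and variance are

$$\sum_s\pi_{s-1}K_s\varphi_s=\sum t_{k,j}M(k,j),\qquad \sum_s\pi_{s-1}H'_s(\varphi_s^2)=\sum t_{k,j}t_{k',j'}\Gamma(k,j;k',j'),$$

and the Cramér–Wold device applies.

**3)** Property (P-0) is empty. Assume (P-$(k-1)$), take $h_1,\dots,h_k$ as above, and put

$$g=h_k/a_k=\varphi_k,\qquad T_n=\sum_{s<k}U^n_sh_s .$$

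We use (3.3) with $\lambda=\delta_n$. Since $\pi_{k-1}H_kg=0$, we have $\delta_n\Psi^n_{k-1}H_kg=U^n_{k-1}H_kg$. So by (3.4) and (4.4), the exponent (3.2) is

$$w=i\,U^n_{k-1}H_kg+\kappa_k(g)+o_P(1).$$

The sequence $U^n_{k-1}H_kg$ is tight by (P-$(k-1)$), and it vanishes if $k=1$. Hence the right side of (3.3) is again $o_P(1)$. Multiply by the $\mathcal G^n_{k-1}$-measurable variable $e^{iT_n}$ and take expectations. Bounded convergence gives

$$E\big(e^{i(T_n+\delta_nW^n_kg)}\big)=e^{\kappa_k(g)}\,E\big(e^{i(T_n+U^n_{k-1}H_kg)}\big)+o(1).\tag{4.5}$$

If $k=1$, the last expectation equals $1$. Otherwise we apply (P-$(k-1)$) to $h_1,\dots,h_{k-2},\,h_{k-1}+H_kg$. Because

$$\frac{H_{s,k-1}H_kg}{\beta(s,k-1)}=\frac{H_{s,k}h_k}{\beta(s,k)},$$

the functions it produces are exactly $\varphi_1,\dots,\varphi_{k-1}$. In both cases (4.5) tends to $\exp\sum_{s=1}^k\kappa_s(\varphi_s)$. Replacing every $h_s$ by $th_s$, we conclude by Lévy's theorem that $T_n+\delta_nW^n_kg$ has the limit law stated in (P-$k$).

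**4)** It remains to replace $\delta_nW^n_kg$ by $U^n_kh_k$. Step 3 with $h_1=\dots=h_{k-1}=0$ shows that $\delta_nW^n_kg$ is tight. On the event $\{W^n_k1>0\}$, whose probability tends to $1$, we have

$$U^n_kh_k=\frac{a_k}{W^n_k1}\,\delta_nW^n_kg .$$

Since $W^n_k1\to^Pa_k$, we get $U^n_kh_k-\delta_nW^n_kg\to^P0$. Slutsky's lemma gives (P-$k$). $\square$

## 5 Comparison with the original hypotheses

**1)** Hypothesis (H2) of [5] is (H2′) with their Hypothesis (H1) in place of (H1′). Their (H1) has the same conditions on $\mathcal C$, and it requires

$$\delta_n\to\infty,\qquad \delta_n^2/n\to u\in[0,\infty),\qquad \delta_nb_n^{r-1}\to0\ \text{ for some } r>1 .$$

These conditions imply $b_n\to0$. Their formula (3.4) consists of the second bound in (3.1), with a sequence $\delta'_n\to0$ in place of $\varepsilon_n$, and of a bound printed as

$$|H^n_kf-H_kf|\le\frac{n\delta'_n}{\delta_n^2}\,L_kf .\tag{5.1}$$

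Their proof, just before its formula (3.13), invokes this bound in the form

$$|H^n_kf-H_kf|\le\frac1{\delta_n}\,L_kf .\tag{5.2}$$

With (5.2), Hypothesis (H1′) holds for $\varepsilon_n=\delta'_n\vee\delta_n^{-1}$. So Theorem 4.1 above contains the theorem which is proved in [5]. It needs neither the limit $u$, nor a rate for $b_n$, nor a rate in (3.1).

The printed form (5.1) also gives (H1′) in the following two cases:

- when $n\delta'_n/\delta_n^2\to0$, and in particular when $u>0$;
- when $\mathcal C'=\mathcal C$, because (4.1) then gives (5.2) after $1+(K_kf)^2+L'_kf$ is added to $L_kf$.

**2)** Outside these cases, the statement with (5.1) can fail. Take $N=2$, $E=\{-1,0,1\}$ and $x_0=0$, and let $\mu$ be the Dirac mass at $0$. Let $\nu$ be the uniform law on $\{-1,1\}$. Choose $Q(x,\cdot)=\nu$, $G=1_{[0,1]}(y')$ and $y_1=y_2=\frac12$. Then $H_kf=\nu f$, $a_k=1$ and $\pi_1=\pi_2=\nu$.

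Put $Sf(x)=\frac12(f(x)+f(-x))$. Let $R_{n,k}(x,\cdot)$ be the product of $S(x,\cdot)$ and the Bernoulli law with parameter $n^{-1/2}$. Take $\psi_{n,k}(x,z)=\sqrt n\,z$ and $\delta_n=n^{1/4}$. Then $H^n_k=V^n_k=S$.

The printed (H1) holds for the algebra of all functions, with

$$H'_k=S,\qquad r=3,\qquad u=0,\qquad \delta'_n=n^{-1/2},\qquad L_kf=2\|f\|.$$

On the space $\mathcal C'$ of affine functions we have $Sf=\nu f$, so (4.1) holds with $K_kf=L'_kf=0$ and $\chi_p=1$.

Now take $f(x)=x$. All particles stay at $0$, so $U^n_2f=0$ for every $n$. Yet (4.3) gives the variance $\nu S(f^2)=1$.

**3)** In the three diffusion models of [5], Cases A and B have $u=1$, and Case C has $\mathcal C'=\mathcal C$. So the kernel estimates of [5, Propositions 5.1, 6.2 and 7.1] yield (H2′), and the corollaries drawn there follow from Theorem 4.1. Those estimates do not involve the particle system, and we do not reprove them.
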